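# A short proof of the first-order error bound for DICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete inverse continuity equation (DICE) method of Blickhan, Berman, Stuart and Peherstorfer recovers a gradient field from finitely many time marginals. Its main error estimate states that the learned field, interpolated linearly in time, is accurate to first order in the largest time step, at every time and on every grid. We prove this estimate from one error identity with two terms. Each value at a grid point is compared directly with the true field at the time of evaluation, and convexity then handles the interpolation. We also correct the explicit constant. The printed constant uses an upper bound on the density where a reciprocal lower bound is needed, and it fails for a smooth density on the circle. The same construction shows that the powers of the lower bound in our constant are optimal.

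## 1 Introduction

### 1.1 Time discretization in learning population dynamics

A curve of probability densities $\rho(t)$ determines a velocity field $\nabla s^*$ of least kinetic energy through the equation $\partial_t\rho=-\nabla\cdot(\rho\nabla s^*)$. If the curve is observed only at times $t_0<\dots<t_K$, then $\partial_t\rho$ has to be replaced by difference quotients, and the field is obtained only at those times. Generating samples requires the field in between as well. One therefore needs an error bound on the whole time interval.

### 1.2 Literature review

**The DICE error bound.** Blickhan et al. (2025), cited below as BBSP, give such a bound as their main result (Section 5.3, Proposition 9). Their proof, in Appendix A.3, derives an error identity with three terms for the interpolated potential. The third term contains the difference of two consecutive discrete potentials, and it is controlled through a second identity with three further terms. Taylor expansions are used for the difference quotients. We know of no other proof of this estimate. The two terms in our identity correspond to the first two of their six.

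**Perturbation of elliptic problems.** Subtracting two weak formulations and testing with the difference of the solutions is a classical technique, familiar from Strang (1972). The resulting Lipschitz dependence on the coefficient and the source is recorded, for Dirichlet problems, by Bonito et al. (2017, Lemma 2.1) and Ernst et al. (2020, equation (2.3)). We use this technique and carry out the calculation in full.

**Estimation from samples.** Action Matching (Neklyudov et al., 2023) learns the same field from a loss in continuous time. Yi et al. (2026) obtain minimax rates for estimating it from finitely many samples. They consider a different estimator, equidistant observations and an error integrated over time. Here, as in Section 5 of BBSP, the marginals are exact, the grid is arbitrary and the bound is uniform in time.

### 1.3 Our approach: Estimate first, interpolate last

Fix a time $t$ and an adjacent grid point $t_j$. The true potential at $t$ and the discrete potential at $t_j$ solve elliptic problems whose coefficients and sources differ by a quantity of the order of the time step. Both adjacent discrete fields therefore lie in a small ball of $L^2(\rho(t))$ centered at $\nabla s^*(t)$. The ball is convex, so it contains the interpolant. We never need an equation for the interpolant or a comparison of two discrete potentials.

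### 1.4 Summary of contributions

- A self-contained proof of the first-order bound, with an explicit constant, under hypotheses implied by those of BBSP.
- The same bound for any convex combination of the adjacent discrete fields, including piecewise constant extension in time.
- A counterexample to the printed constant, and a proof that our constant has the optimal dependence on the lower bound of the density.

### 1.5 Outline

Section 2 describes the continuous and discrete problems. Section 3 proves the error bound, and Section 4 compares its constant with the printed one. Section 5 concludes. Appendix A contains two supplementary proofs, neither of which is used for the error bound.

## 2 Gradient fields from time marginals

Section 2.1 fixes the assumptions on the densities and the equation for the true field. Section 2.2 derives the equations for a DICE minimizer.

### 2.1 Densities and the true gradient field

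Let $\mathcal X$ be a flat torus or a bounded, connected, open subset of $\mathbb R^d$. Integrals without a stated domain are Lebesgue integrals over $\mathcal X$. We write $\|v\|^2=\int|v|^2$ and $\|v\|_{\rho(t)}^2=\int\rho(t)|v|^2$. As in BBSP, the domain has a Poincaré constant $\lambda>0$:

$$
\|\varphi\|\le\lambda^{-1/2}\|\nabla\varphi\|\qquad\text{for all }\varphi\in H^1(\mathcal X)\text{ with }\textstyle\int\varphi=0. \tag{1}
$$

Let $\rho(t)$, $t\in[0,T]$, be a curve of probability densities on $\mathcal X$.

**Assumption 1 (Bounded densities).** There are constants $m,R$ with $0<m\le\rho\le R$ on $[0,T]\times\mathcal X$.

Assumption 2 of BBSP is stronger. It requires that $0<\underline\rho_0\le\rho(0)\le\overline\rho_0$ and that the flow $\phi_t$ of $u=\nabla s^*$, which transports $\rho(0)$ to $\rho(t)$, consist of $C^2$ diffeomorphisms. It is used there together with finite positive constants satisfying $-\overline c\le\nabla\cdot u\le\underline c$. Liouville's formula for $\det D\phi_t$ gives

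$$
\rho(t,\phi_t(a))=\rho(0,a)\exp\Big(-\int_0^t(\nabla\cdot u)(\tau,\phi_\tau(a))\,\mathrm d\tau\Big).
$$

Thus Assumption 1 holds with

$$
m=\underline\rho_0\,e^{-\underline cT},\qquad R=\overline\rho_0\,e^{\overline cT}. \tag{2}
$$

**Assumption 2 (Regularity in time).** For each $x$, the function $\rho(\cdot,x)$ is continuous on $[0,T]$ and twice continuously differentiable on $(0,T)$. The quantities

$$
M_1=\sup_t\|\partial_t\rho(t)\|,\qquad M_\infty=\sup_t\|\partial_t\rho(t)\|_{L^\infty},\qquad M_2=\sup_t\|\partial_t^2\rho(t)\|
$$

are finite.

These are the three norms in the bound of BBSP. Integration in time gives

$$
\|\rho(t)-\rho(\tau)\|_{L^\infty}\le M_\infty|t-\tau|,\qquad \|\partial_t\rho(t)-\partial_t\rho(\tau)\|\le M_2|t-\tau|. \tag{3}
$$

In particular, $\partial_t\rho$ extends continuously in $L^2$ to $t=0$ and $t=T$, and (3) holds on all of $[0,T]$.

The true potential $s^*(t)\in H^1(\mathcal X)$ solves the continuity equation with no-flux or periodic boundary conditions. That is, for $t\in[0,T]$,

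$$
\int\rho(t)\,\nabla s^*(t)\cdot\nabla\varphi=\int\partial_t\rho(t)\,\varphi\qquad\text{for all }\varphi\in H^1(\mathcal X). \tag{4}
$$

### 2.2 The DICE loss

Let $0=t_0<\dots<t_K=T$, and let $h=\max_j(t_j-t_{j-1})$. Write $\rho_j=\rho(t_j)$ and $s_j=s(t_j)$. The DICE loss is

$$
\mathrm L_{\mathrm{DICE}}(s)=\sum_{j=1}^K\int\Big[\frac{t_j-t_{j-1}}4\big(\rho_j|\nabla s_j|^2+\rho_{j-1}|\nabla s_{j-1}|^2\big)-\frac12(\rho_j-\rho_{j-1})(s_j+s_{j-1})\Big].
$$

It is minimized over functions with $s_j,\nabla s_j\in L^2(\rho_j)$ for all $j$. By Assumption 1, this means $s_j\in H^1(\mathcal X)$.

Put $t_{-1}=t_0$, $t_{K+1}=t_K$ and $I_j=[t_{j-1},t_{j+1}]$. For $j=0,\dots,K$, define

$$
\delta_j=\frac{\rho_{j+1}-\rho_{j-1}}{|I_j|}=\frac1{|I_j|}\int_{I_j}\partial_t\rho(\tau)\,\mathrm d\tau. \tag{5}
$$

Collecting the terms that contain $s_j$ gives

$$
\mathrm L_{\mathrm{DICE}}(s)=\sum_{j=0}^K\frac{|I_j|}2\int\Big[\frac12\rho_j|\nabla s_j|^2-\delta_js_j\Big].
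$$

The summands can be varied independently. Hence the values $\hat s_j=\hat s^*(t_j)$ of a minimizer $\hat s^*$ satisfy

$$
\int\rho_j\,\nabla\hat s_j\cdot\nabla\varphi=\int\delta_j\,\varphi\qquad\text{for all }\varphi\in H^1(\mathcal X). \tag{6}
$$

Since $\int\delta_j=0$, inequality (1) and the Riesz representation theorem show that minimizers exist and that each $\hat s_j$ is unique up to a constant. We denote by $\hat s$ the piecewise linear interpolant of $\hat s_0,\dots,\hat s_K$ in time.

## 3 The DICE error in the infinite data limit

Section 3.1 states and proves the main result. Section 3.2 deduces bounds for other minimizers and for the generated populations.

### 3.1 Error on the whole time interval

**Proposition 1 (First-order error at all times).** *Let Assumptions 1 and 2 hold. Then, for every grid and every $t\in[0,T]$,*

$$
\|\nabla s^*(t)-\nabla\hat s(t)\|_{\rho(t)}\le Ch,\qquad C=\frac1{\sqrt{\lambda m}}\Big(M_2+\frac{M_1M_\infty}{m}\Big). \tag{7}
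$$

*For $t\in[t_k,t_{k+1}]$, the same bound holds with any convex combination of $\hat s_k$ and $\hat s_{k+1}$ in place of $\hat s(t)$.*

**Proof.** Fix $t\in[t_k,t_{k+1}]$. By convexity of the norm, it suffices to show that $\|\nabla e\|_{\rho(t)}\le Ch$ for $e=s^*(t)-\hat s_j$ and $j\in\{k,k+1\}$. Subtract constants so that $s^*(t)$ and $\hat s_j$ have integral zero.

The interval $I_j$ contains $t$, so the average of $|t-\tau|$ over $\tau\in I_j$ is at most $|I_j|/2\le h$. Also $|t-t_j|\le h$. Therefore (3) and (5) give

$$
\|\delta_j\|\le M_1,\qquad\|\partial_t\rho(t)-\delta_j\|\le M_2h,\qquad\|\rho_j-\rho(t)\|_{L^\infty}\le M_\infty h.
$$

Taking $\varphi=\hat s_j$ in (6) and using (1), we get $m\|\nabla\hat s_j\|^2\le M_1\lambda^{-1/2}\|\nabla\hat s_j\|$. Thus

$$
\|\nabla\hat s_j\|\le\frac{M_1}{m\sqrt\lambda}. \tag{8}
$$

Now take $\varphi=e$ in (4) and (6) and subtract:

$$
\begin{aligned}
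\|\nabla e\|_{\rho(t)}^2
&=\int\big(\partial_t\rho(t)-\delta_j\big)\,e+\int\big(\rho_j-\rho(t)\big)\,\nabla\hat s_j\cdot\nabla e\\
&\le\frac h{\sqrt\lambda}\Big(M_2+\frac{M_1M_\infty}m\Big)\|\nabla e\|\;\le\;Ch\,\|\nabla e\|_{\rho(t)}.
\end{aligned}
$$

The first inequality uses Cauchy–Schwarz, (1) and (8), and the second uses $\rho(t)\ge m$. Hence $\|\nabla e\|_{\rho(t)}\le Ch$. ∎

The first and last time intervals need no separate treatment, because (5) covers one-sided differences too. The proof uses no spatial derivative of $\rho$.

### 3.2 Other minimizers and the inference error

Because Proposition 1 applies to each adjacent $\hat s_j$ separately, Corollary 10 of BBSP follows without reopening the proof.

**Corollary 2 (Minimizers that are Lipschitz in time).** *Let Assumptions 1 and 2 hold. Suppose a minimizer $\hat s^*$ satisfies $\|\nabla\hat s^*(t)-\nabla\hat s^*(\tau)\|_{\rho(t)}\le L|t-\tau|$ for all $t,\tau$. Then*

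$$
\|\nabla s^*(t)-\nabla\hat s^*(t)\|_{\rho(t)}\le(C+L)h,\qquad t\in[0,T].
$$

**Proof.** For $t\in[t_k,t_{k+1}]$, the field $\nabla\hat s_k$ is within $Ch$ of $\nabla s^*(t)$ and within $Lh$ of $\nabla\hat s^*(t)$. ∎

A bound in the Wasserstein distance, of the form given in Proposition 11 of BBSP, then follows from the standard coupling of two flows; see, for example, Albergo and Vanden-Eijnden (2023). The proof is in Appendix A.1.

**Corollary 3 (Inference error).** *In the setting of Corollary 2, let $\nabla s^*$ and $\nabla\hat s^*$ generate flows $\phi_t$ and $\psi_t$ on $\mathcal X$, with $\rho(t)=(\phi_t)_\#\rho(0)$. Suppose $\nabla\hat s^*(t)$ is Lipschitz in space with constant $\ell(t)$, where $\ell\in L^1(0,T)$. Then*

$$
W_2\big(\rho(t),(\psi_t)_\#\rho(0)\big)\le(C+L)\,t\,h\,\exp\Big(\int_0^t\ell(\tau)\,\mathrm d\tau\Big).
$$

## 4 Comparing the constant to the printed one

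Section 4.1 explains how (7) relates to the constant stated in BBSP. Section 4.2 shows that the correction cannot be avoided. Throughout, $m$ and $R$ are given by (2).

### 4.1 Upper versus lower bounds on the density

In our notation, Proposition 9 of BBSP states the first-order bound with a constant no larger than

$$
C_{\mathrm{pr}}=\frac{3R}{\sqrt\lambda}\big(M_2+R\,M_1M_\infty\big). \tag{9}
$$

The outer factor $R$ comes from the inequality $\|v\|\le R\|v\|_{\rho(t)}$, where the valid factor is $m^{-1/2}$. The inner factor $R$ comes from a version of (8) with $R$ in place of $m^{-1}$. After these two corrections, (9) becomes exactly $3C$. Proposition 1 thus improves the corrected statement by a factor of three.

Proposition 1 also gives (9) as printed whenever $mR\ge1$. In that case $R\ge1$, so both $m^{-1}$ and $m^{-1/2}$ are at most $R$, and $C\le C_{\mathrm{pr}}/3$. One can always arrange $mR\ge1$ by enlarging the upper bound $\overline\rho_0$. Without such an enlargement, the printed bound can fail.

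### 4.2 The dependence on the lower bound is optimal

Suppose all motion takes place in a region where the density is of order $\varepsilon$. Scaling the density in that region changes neither the true field nor the DICE field. The weighted error is then of order $\sqrt\varepsilon$, while $M_1$, $M_\infty$ and $M_2$ are $O(\varepsilon)$. This leads to the following result, which is proved in Appendix A.2.

**Proposition 4 (Necessity of the lower bound).** *Let $\mathcal X=(0,1)$ or $\mathcal X=\mathbb R/\mathbb Z$, and let $T=1$. Consider smooth densities that satisfy Assumption 2 of BBSP.*

*(a) There is such a density for which, with the smallest admissible $\overline\rho_0$ and $\overline c$, every equidistant grid gives*

$$
\|\nabla s^*(0)-\nabla\hat s(0)\|_{\rho(0)}>C_{\mathrm{pr}}h.
$$

*(b) Suppose that, for all such densities, all grids and all $t$,*

$$
\|\nabla s^*(t)-\nabla\hat s(t)\|_{\rho(t)}\le\big(A(m,R)\,M_2+B(m,R)\,M_1M_\infty\big)h.
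$$

*Then there are $R,c>0$ such that $A(m,R)\ge c\,m^{-1/2}$ and $B(m,R)\ge c\,m^{-3/2}$ for all sufficiently small $m$.*

Part (a) also shows that the order $h$ in (7) cannot be improved.

## 5 Conclusions

The first-order accuracy of DICE rests on two facts. Each discrete potential solves a small perturbation of the true elliptic problem at every nearby time, and averaging preserves an error bound. Using them in this order removes the need to estimate increments of the discrete solution. The resulting constant depends only on the Poincaré constant, the lower bound of the density and three norms of its time derivatives.

## References

M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In *International Conference on Learning Representations*, 2023.

T. Blickhan, J. Berman, A. Stuart, and B. Peherstorfer. DICE: Discrete inverse continuity equation for learning population dynamics. arXiv:2507.05107, July 2025.

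A. Bonito, A. Cohen, R. DeVore, G. Petrova, and G. Welper. Diffusion coefficients estimation for elliptic partial differential equations. *SIAM Journal on Mathematical Analysis*, 49, 2017. arXiv:1609.05231.

O. G. Ernst, A. Pichler, and B. Sprungk. Wasserstein sensitivity of risk and uncertainty propagation. arXiv:2003.03129, 2020.

K. Neklyudov, R. Brekelmans, D. Severo, and A. Makhzani. Action Matching: Learning stochastic dynamics from samples. In *International Conference on Machine Learning*, 2023.

G. Strang. Variational crimes in the finite element method. In A. K. Aziz, editor, *The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations*. Academic Press, 1972.

S. Yi, S. Balakrishnan, and G. Mena. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014, 2026.

## Appendix A. Proofs

### A.1 Inference error

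**Proof of Corollary 3.** Write $u=\nabla s^*$ and $v=\nabla\hat s^*$. On the torus, lift the fields and flows to $\mathbb R^d$. The quantity $D(t)=\|\phi_t-\psi_t\|_{\rho(0)}$ bounds the Wasserstein distance in question, and

$$
\phi_t-\psi_t=\int_0^t\big[(u-v)(\tau,\phi_\tau)+v(\tau,\phi_\tau)-v(\tau,\psi_\tau)\big]\,\mathrm d\tau.
$$

Since $(\phi_\tau)_\#\rho(0)=\rho(\tau)$, Minkowski's inequality and Corollary 2 give

$$
D(t)\le(C+L)\,t\,h+\int_0^t\ell(\tau)D(\tau)\,\mathrm d\tau.
$$

The claim follows from Grönwall's inequality. ∎

### A.2 Necessity of the lower bound

**Proof of Proposition 4.** Choose a nonzero $G\in C_c^\infty((0,\tfrac12))$ that is odd about $\tfrac14$ and whose derivative $g=G'$ satisfies $|g|\le\tfrac12$. Choose a probability density $\eta\in C_c^\infty((\tfrac12,1))$. For $0<\varepsilon<1$, define the probability densities

$$
\rho(t,x)=(1-\varepsilon)\eta(x)+\varepsilon\big(1+b(t)g(x)\big),
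$$

where either $b(t)=t$, or $b(t)=\kappa t^2$ with $0<\kappa\le1$. The true and discrete fields are

$$
\nabla s^*(t)=-\frac{b'(t)\,G}{1+b(t)g},\qquad
\nabla\hat s_j=-\frac{b(t_{j+1})-b(t_{j-1})}{|I_j|}\,\frac{G}{1+b(t_j)g}. \tag{10}
$$

Indeed, $\eta$ vanishes on the support of $G$, so (4) and (6) both reduce to $-\int G\varphi'=\int g\varphi$. The fields in (10) are odd about $\tfrac14$ and have integral zero, so they are gradients on the circle as well.

The field $\nabla s^*$ is smooth, compactly supported in $(0,\tfrac12)$ and independent of $\varepsilon$. Its flow consists of smooth diffeomorphisms and transports $\rho(0)$ to $\rho(t)$. Its divergence is bounded uniformly over our choices of $b$, so we may fix $\underline c$ and $\overline c$ for the whole family. Assumption 2 of BBSP holds with $\underline\rho_0=\varepsilon$ and $\overline\rho_0=1+\max\eta$. Thus $m=\varepsilon e^{-\underline c}$, and $R$ depends on neither $\varepsilon$ nor $b$.

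Take $b(t)=\kappa t^2$ and an equidistant grid. By (10), $\nabla s^*(0)=0$ and $\nabla\hat s_0=-\kappa hG$. Hence

$$
\|\nabla s^*(0)-\nabla\hat s(0)\|_{\rho(0)}=\kappa\sqrt\varepsilon\,\|G\|\,h,\qquad M_1=M_2=2\kappa\varepsilon\|g\|,\qquad M_\infty=2\kappa\varepsilon\|g\|_{L^\infty}. \tag{11}
$$

For $\kappa=1$ we have $C_{\mathrm{pr}}=O(\varepsilon)$, which is less than $\sqrt\varepsilon\,\|G\|$ for small $\varepsilon$. Decreasing $\overline\rho_0$ and $\overline c$ only decreases $C_{\mathrm{pr}}$. This proves (a).

For (b), insert (11) into the assumed bound, divide by $\kappa h$ and let $\kappa\to0$. This gives

$$
A(m,R)\ge\frac{\|G\|}{2\|g\|}\,\varepsilon^{-1/2}.
$$

Next take $b(t)=t$ and the grid $\{0,1\}$. Then $M_2=0$ and $M_1M_\infty=\varepsilon^2\|g\|\,\|g\|_{L^\infty}$, while (10) gives

$$
\nabla s^*(\tfrac12)-\nabla\hat s(\tfrac12)=\frac{G\,g^2}{2(1+g)(2+g)}.
$$

This function is not identically zero, because $2Gg=(G^2)'$ is not. Its norm in $L^2(\rho(\tfrac12))$ equals $c_0\sqrt\varepsilon$, with $c_0>0$ independent of $\varepsilon$. Therefore

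$$
B(m,R)\ge\frac{c_0}{\|g\|\,\|g\|_{L^\infty}}\,\varepsilon^{-3/2}.
$$

Since $m$ is a fixed multiple of $\varepsilon$, both inequalities in (b) follow. ∎
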